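# Recursive Classification from Misclassified Samples: Convergence without a Margin, and Sample Bounds for Log-Concave Patterns with an Arbitrary Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two classes are separated by a linear function of $n$ features. The membership of each training pattern is multiplied by independent noise $\eta=\pm1$ of known mean $\beta>0$. We give a recursive algorithm which reads each sample once, retains $O(n\log(n+N))$ of the first $N$ patterns on the average, and converges in mean square for every distribution giving no mass to the separating surface. For isotropic log-concave patterns and any threshold, the algorithm reaches error $\epsilon$ with probability $0.9$ once

$$\frac{N}{\log N}\ \ge\ \frac{Cn}{\beta^2}\left(\frac1\epsilon+\frac1{\max(p,\epsilon)^2}\right).$$

Here $p$ is the probability of the smaller class, and the gain is chosen from $n$ and $N$ alone. To our knowledge, such a bound was previously available in polynomial time only for Gaussian patterns. Ours also holds for Student and Cauchy patterns.

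## I. Introduction

A classifier must often be designed from samples whose recorded membership is unreliable. When the samples are numerous, we want to revise the decision function as each one arrives and to store few of them. Two questions arise about such a scheme: whether it converges to the correct decision, and how many samples it needs.

Kashyap [1] modified the perceptron for randomly inverted memberships and stated that its decisions converge in mean square. His proposition gives no rate. It also assumes that $\inf_x|(\alpha^*-\alpha)^T\varphi(x)|>0$ for every $\alpha\ne\alpha^*$, where $\varphi(x)$ is the feature vector. With two or more features this cannot hold, because $\alpha^*-\alpha$ may be orthogonal to the feature vector of some pattern.

Polynomial-time methods were later found for classes with a margin [2] and without one [3, 4]. For margin $\gamma$, about $1/(\gamma^2\epsilon^2)$ samples give error $\epsilon$ at a fixed noise level [5–7]. The statistically optimal order $n/\epsilon$ has been reached, up to logarithms, for isotropic log-concave and similar distributions when the hyperplane passes through the origin [8, 9].

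An arbitrary threshold is harder, since one class may be rare. The closest result to ours is due to Diakonikolas, Diakonikolas, Kane, Wang and Zarifis [10]. They obtain the bound in the abstract, up to logarithmic factors, for *standard Gaussian* patterns, by a method which stores and revisits the sample. Their bound is still cited as the best known in [11]. For general log-concave patterns with a threshold, Zheng [12] comes within a constant factor of the best error under arbitrary noise. That guarantee does not make the error vanish at a fixed noise level.

We give one recursion which answers both questions. It converges without any margin or moment condition, and its expected storage is logarithmic in $N$ for every distribution. It attains the bound of [10], with a single logarithm, for every isotropic log-concave distribution. The bound extends to certain heavy-tailed distributions and mixtures, with a factor for their condition number. Each step can be carried out in expected time polynomial in $n$ and $\log N$, at the cost of an arbitrarily small overall probability of failure.

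## II. Statement of the Problem

Each pattern $x$ has a feature vector $\varphi=\varphi(x)\in\mathbb R^n$ and a true class indicator

$$y=\operatorname{sgn}\theta^T\varphi,\qquad P(\theta^T\varphi=0)=0. \tag{2.1}$$

The vector $\theta$ is unknown, and we scale it so that $\|\theta\|=1/2$. A threshold is included by taking $\varphi=(1,x)$. We put $\operatorname{sgn}0=1$. The observations are $\varphi(i)=\varphi(x(i))$ and

$$z(i)=y(i)\eta(i),\qquad \eta(i)=\pm1,\qquad i=1,2,\dots$$

We seek a vector $\alpha$ with small error

$$e(\alpha)=P(\operatorname{sgn}\alpha^T\varphi\ne y)=\tfrac14E\,|\operatorname{sgn}\alpha^T\varphi-\operatorname{sgn}\theta^T\varphi|^2 . \tag{2.2}$$

This is the mean square criterion of [1]. There the target is described as a solution of $E[(y-\operatorname{sgn}\alpha^T\varphi)\varphi]=0$. Multiplying that equation by $\alpha^T$ shows that any solution with $P(\alpha^T\varphi=0)=0$ already separates the classes. Thus (2.1) covers every such target.

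To describe the mass near the separating surface, define

$$M(t)=P(|\theta^T\varphi|<t\|\varphi\|).$$

By (2.1), $M(t)\to0$ as $t\to0$. The letter $C$ denotes absolute constants, which may change from line to line.

## III. Algorithm

The algorithm keeps a vector $a(i)$ and a list $\Psi(i)$ of rescaled patterns. Initially $a(1)=0$ and the list is empty. Together they define a log-concave density on the unit ball:

$$\pi_i(w)\ \propto\ \exp\Big(a(i)^Tw-\sum_{\psi\in\Psi(i)}|\psi^Tw|\Big),\qquad \|w\|\le1. \tag{3.1}$$

Let $m_i(\varphi)$ and $d_i(\varphi)$ be the mean and standard deviation of $w^T\varphi$ under $\pi_i$. Before reading sample $i$, choose a vector $\alpha(i)$ and a Euclidean norm $s_i(\varphi)=(\varphi^TS(i)\varphi)^{1/2}$ such that

$$|\alpha(i)^T\varphi-m_i(\varphi)|\le \frac{d_i(\varphi)}{200},\qquad d_i(\varphi)\le s_i(\varphi)\le2d_i(\varphi)\qquad\text{for all }\varphi. \tag{3.2}$$

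The exact mean and covariance of $\pi_i$ qualify. The tolerances allow them to be estimated by sampling, as explained in Section V.

Fix nonincreasing sequences $\rho(i)\in(0,1/4]$ and $\gamma(i)\in(0,1]$. Put $\tau(i)=\rho(i)\gamma(i)$ and $c=1/30000$. Call $\varphi$ *doubtful* at step $i$ if

$$|\alpha(i)^T\varphi|\le s_i(\varphi)/100\qquad\text{and}\qquad s_i(\varphi)\ge\tau(i)\|\varphi\|. \tag{3.3}$$

Write $\varphi=\varphi(i)$, $u=\alpha(i)^T\varphi$ and $s=s_i(\varphi)$. If $\varphi$ is doubtful, set

$$a(i+1)=a(i)+c\beta z(i)\,\frac{\varphi}{s},\qquad\text{and with probability }\beta^2\text{ append }\frac{c\varphi}{2s}\text{ to the list.} \tag{3.4}$$

Otherwise leave the list unchanged and set

$$a(i+1)=a(i)+\rho(i)\,[z(i)-\beta\operatorname{sgn}u]\,\frac{\varphi}{|u|+s+\gamma(i)\|\varphi\|}. \tag{3.5}$$

The reported vector $\hat\alpha(i)$ equals $\alpha(i)$ with probability $1/i$ and $\hat\alpha(i-1)$ otherwise. Hence $\hat\alpha(N)$ is a uniformly chosen member of $\alpha(1),\dots,\alpha(N)$.

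The bracket in (3.5) is Kashyap's correction, and its denominator adapts the inverse-margin weights of [6, 7]. Keeping a distribution over weight vectors and concentrating on the patterns it finds uncertain goes back at least to query by committee [13]. Log-concave density updates were used against corrupted feedback in [14]. The average effect of (3.4) on the exponent is a leaky ReLU loss, as in [15]. The two kinds of step have different tasks here: (3.5) brings the error below the size of the smaller class, while (3.4) produces the fast rate.

We use two schedules, neither of which depends on the distribution:

$$\text{open-ended:}\qquad \rho(i)=\tfrac14\sqrt{n/(n+i)},\qquad \gamma(i)=i^{-6}; \tag{3.6}$$

$$\text{for a given }N:\qquad \rho(i)=\sqrt{n\log N/N},\qquad \gamma(i)=N^{-6}. \tag{3.7}$$

The assumptions are as follows.

**(A1)** The patterns are independent and identically distributed and satisfy (2.1). The $\eta(i)$ are independent and identically distributed, are independent of the patterns, and have mean $\hat\eta>0$.

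**(A2)** The number $\beta$ given to the algorithm satisfies $\beta\le\hat\eta\le\beta+\min\{\beta,\rho(N)\}$.

**(A3)** The direction $\varphi/\|\varphi\|$ has the same law as the direction of a vector drawn from a finite mixture $\sum_jq_jP_j$. Each $P_j$ is a log-concave distribution, possibly supported on an affine hyperplane. Its second moment matrix is nonsingular, with condition number at most $\kappa^2$.

Under (A3), define

$$p=\min_j\ q_j\min\{P_j(\theta^T\varphi>0),\,P_j(\theta^T\varphi<0)\}.$$

For one component, $p$ is the probability of the smaller class.

When $\hat\eta$ is known, take $\beta=\hat\eta$, and (A2) holds for all $N$. A negative mean is handled by reversing every $z(i)$.

Assumption (A3) is needed only for the fast rate, and it requires no centering. It holds with $\kappa=1$ when $\varphi=(1,x)$ and $x$ is isotropic log-concave. Any other log-concave density for $x$ can be brought to $\kappa\le2$, with probability $0.99$, by an affine map estimated from $O(n)$ further patterns [16].

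It also holds with $\kappa=1$ when $x$ has the standard multivariate Student distribution with $k\ge1$ degrees of freedom, including the Cauchy case $k=1$. Indeed, $(1,x)$ is then a positive multiple of $(\chi_k/\sqrt k,\,G)$, with $G$ an independent standard Gaussian vector. This vector is log-concave, and its second moment matrix is the identity.

**Proposition.** *Assume (A1) and (A2), and let*

$$B=n\log\frac{100}{\tau(N)}+\sum_{i\le N}\rho(i)^2 .$$

*(a) After $N$ samples the expected length of the list is at most $CB$, and*

$$E\,e(\hat\alpha(N))\le\frac{CB}{\beta^2N}+\frac{CB}{\beta N\rho(N)}+\frac1N\sum_{i\le N}M(\gamma(i)). \tag{3.8}$$

*In particular, with $\beta=\hat\eta$ and schedule (3.6), the expected length is at most $Cn\log(n+N)$ and $E\,e(\hat\alpha(N))\to0$.*

*(b) There is an absolute constant $C_*\ge16$ with the following property. Assume also (A3), let $0<\epsilon<1$, and let $N\ge3$ satisfy*

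$$N\ \ge\ C_*\,\frac{n\log N}{\beta^2}\left(\frac\kappa\epsilon+\frac1{\max(p,\epsilon)^2}\right). \tag{3.9}$$

*Then schedule (3.7) gives $e(\hat\alpha(N))\le\epsilon$ with probability at least $0.9$. So does schedule (3.6), provided (3.9) holds with its second term multiplied by $\log N$.*

By running several copies, one can raise the confidence and dispense with knowledge of the noise level.

**Corollary.** *Assume (A1) and (A3), and let $N\ge3$ satisfy (3.9) with $\hat\eta/2$ in place of $\beta$. There is a one-pass procedure, given only $N$ and an integer $k\ge1$, which uses $2kN$ samples and returns a vector of error at most $3\epsilon$ with probability at least $1-2\cdot10^{-k}$. It runs at most $k\sqrt N$ copies of the algorithm.*

## IV. Proof of the Proposition

We use the following published facts. We also use the preservation of log-concavity under linear maps, convolution, and conditioning on convex sets.

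**(F1)** [17] A real log-concave variable $\xi$ with mean $0$ and variance $1$ has density at most $1$, and $P(|\xi|>t)\le e^{1-t}$ for $t\ge0$.

**(F2)** [18] Let $X$ be log-concave and let $q$ be a Euclidean seminorm with $\bar q=(Eq(X)^2)^{1/2}>0$. Then $P(q(X)\le t\bar q)\le Ct$ for all $t>0$. For degenerate $X$, the result is applied in the affine hull of its support.

**(F3)** [19] Let a measure $\mu$ on the plane have density $V^{-3}$, where $V$ is convex with values in $(0,\infty]$. For open convex sets $J_0,J_1$ and $0<\lambda<1$,

$$\frac1{\mu((1-\lambda)J_0+\lambda J_1)}\le\frac{1-\lambda}{\mu(J_0)}+\frac{\lambda}{\mu(J_1)}. \tag{4.1}$$

### The entropy inequality

Let $Q$ be uniform on the ball of radius $\tau(N)/100$ about $\theta$. As is usual for exponential weights, we follow the relative entropy

$$H(i)=E_Q\log(dQ/d\pi_i)\ge0 .$$

Initially $H(1)=n\log(100/\tau(N))$. Multiplying $\pi_i$ by $e^{g}$ and renormalizing changes the relative entropy by

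$$\log E_{\pi_i}e^{g}-E_Q\,g. \tag{4.2}$$

Suppose $g$ is an $\ell$-Lipschitz function of $\xi=(w^T\varphi-m_i(\varphi))/d_i(\varphi)$, where $\ell\le1/2$. Then

$$\log E_{\pi_i}e^g\le E_{\pi_i}g+22\,\ell^2. \tag{4.3}$$

To see this, subtract a constant so that $|g|\le\ell|\xi|$. Then $e^g\le1+g+\frac12\ell^2\xi^2e^{|\xi|/2}$, and (F1) gives

$$E\,\xi^2e^{|\xi|/2}\le e\int_0^\infty t^2e^{-t/2}\,dt<44 .$$

Holding the state at step $i$ fixed and averaging over a new pattern, define

$$D(i)=E_\varphi\Big[\mathbf 1\{\varphi\text{ doubtful}\}\Big(1+\frac{|\theta^T\varphi|}{s_i(\varphi)}\Big)\Big],$$

$$R(i)=P_\varphi\big(\varphi\text{ not doubtful},\ \operatorname{sgn}\alpha(i)^T\varphi\ne y,\ |\theta^T\varphi|\ge\gamma(i)\|\varphi\|\big).$$

**Lemma 1.** *Under (A1) and (A2), for every $j\le N+1$,*

$$EH(j)+\sum_{i<j}E\Big[\frac{c\beta^2}{40}D(i)+\frac{\beta\rho(i)}{101}R(i)\Big]\le91B .$$

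*Proof.* Fix the past and the pattern $\varphi=\varphi(i)$, and drop the index $i$. Put $X=w^T\varphi$ and $Z=\theta^T\varphi$, so that $E_QX=Z$. Let $\Delta$ be the expected change in $H$, averaged over the noise and the choice in (3.4). Recall that $Ez=\hat\eta y$.

*First suppose that $\varphi$ is doubtful.* The update has

$$g=\frac cs\Big(\beta zX-\frac b2|X|\Big),$$

where $b\in\{0,1\}$ has mean $\beta^2$. Since $d\le s$, we may use (4.3) with $\ell=c(\beta+b/2)$. This satisfies $E\ell^2\le3c^2\beta^2$.

By (3.2) and (3.3), $|m|\le3s/200$. The density bound in (F1) gives $E_\pi|X|\ge d/4\ge s/8$. Since $\hat\eta\le2\beta$,

$$E[E_\pi g]\le c\beta^2\Big(\frac3{100}-\frac1{16}\Big).$$

The second condition in (3.3) gives $E_Q|X|\le|Z|+s/100$. Since $\hat\eta\ge\beta$,

$$E[E_Q\,g]\ge c\beta^2\Big(\frac{|Z|}{2s}-\frac1{200}\Big).$$

Substituting in (4.2) and (4.3), and using $66c\le1/400$, we obtain

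$$\Delta\le-\frac{c\beta^2}{40}\Big(1+\frac{|Z|}{s}\Big). \tag{4.4}$$

*Now suppose that $\varphi$ is not doubtful.* Put $\hat y=\operatorname{sgn}u$ and $\sigma=|u|+s+\gamma\|\varphi\|$. Here $g=\rho(z-\beta\hat y)X/\sigma$, and we may take $\ell=2\rho$. Thus

$$\Delta\le\rho(\hat\eta-\beta)\frac{ym-|Z|}{\sigma}-2\rho\beta\,\mathbf 1\{\hat y\ne y\}\frac{\hat ym+|Z|}{\sigma}+88\rho^2 .$$

The first term is at most $\rho^2$, by (A2) and $|m|\le\sigma$. For the second term we claim that

$$\hat ym\ge\frac{|u|+s}{202}-\rho\sigma .$$

By (3.2), $\hat ym\ge|u|-s/200$. If $|u|>s/100$, this is at least $|u|/2\ge(|u|+s)/202$. If $|u|\le s/100$, then $(|u|+s)/202\le s/200$. In that case also $s<\tau\|\varphi\|\le\rho\sigma$, because $\varphi$ is not doubtful. The claim follows in both cases. Therefore

$$\Delta\le-\frac{\beta\rho}{101}\,\mathbf 1\{\hat y\ne y,\ |Z|\ge\gamma\|\varphi\|\}+91\rho^2. \tag{4.5}$$

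Average (4.4) and (4.5) over the pattern and the past, and sum over $i<j$. All expectations are finite, since $|g|\le1/\tau(N)$ on the unit ball. ∎

**Proof of part (a).** The expected length of the list is at most $\beta^2\sum_iED(i)\le CB$. Every misclassified pattern is doubtful, is counted in $R(i)$, or has $|\theta^T\varphi|<\gamma(i)\|\varphi\|$. Hence

$$e(\alpha(i))\le D(i)+R(i)+M(\gamma(i)). \tag{4.6}$$

Lemma 1 and $\rho(i)\ge\rho(N)$ now give (3.8). For schedule (3.6) we have $B\le Cn\log(n+N)$, while $N\rho(N)$ grows like $\sqrt{nN}$ and $M(\gamma(i))\to0$. So the right side of (3.8) tends to zero. ∎

### The error and the band of uncertainty

Lemma 1 bounds the average of $D(i)$ by a multiple of $B/(\beta^2N)$. We shall show that a closely related quantity controls the whole error. For a vector $\alpha$ and a Euclidean norm $s$, let

$$A(\alpha,s)=E\Big[\mathbf 1\{|\alpha^T\varphi|\le s(\varphi)/100\}\Big(1+\frac{|\theta^T\varphi|}{s(\varphi)}\Big)\Big].$$

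We have no control over the shape of $s_i$, so the bound must hold for every such norm. We first record a consequence of (F3), which is essentially the planar case of a theorem of Ball [20].

**Lemma 2.** *Let $(Y,Z)$ be log-concave and give probability zero to each line through the origin. Then $\nu(J)=P(Z>0,\ Y/Z\in J)$ satisfies (4.1) for all open intervals $J_0,J_1$, bounded or not.*

*Proof.* Suppose first that $(Y,Z)$ has a density. Being log-concave, it can be written $V^{-3}$ with $V$ convex. On $\{Z>0\}$ the pair $(Y/Z,1/Z)$ has density

$$[\,v\,V(u/v,1/v)\,]^{-3},\qquad v>0.$$

The bracket is a perspective of a convex function, so it is convex in $(u,v)$. Apply (F3) to the strips $J_0\times(0,\infty)$ and $J_1\times(0,\infty)$.

In general, add an independent Gaussian vector and let its variance tend to zero. The three probabilities converge, since the boundaries of the events lie on lines through the origin. ∎

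**Lemma 3.** *Let $\varphi$ be log-concave, with the eigenvalues of $E\varphi\varphi^T$ in $[1,\kappa^2]$. Let $p$ be the probability of the smaller class. If $\|\alpha\|\le2$ and $e(\alpha)\le p/4$, then for every Euclidean norm $s$,*

$$e(\alpha)\le C\kappa\,A(\alpha,s).$$

*Proof.* Write $e=e(\alpha)$. We may assume $e>0$, and we have $e\le1/8$. A multiple of $\theta$ has error zero or at least $p$, so $\alpha$ and $\theta$ are linearly independent.

Put $Y=\alpha^T\varphi$, $Z=\theta^T\varphi$ and $U=Y/Z$. A nontrivial linear combination of $Y$ and $Z$ is log-concave with positive second moment. It therefore has a density or is a nonzero constant, and so it vanishes with probability zero. Thus Lemma 2 applies to every invertible linear image of $(Y,Z)$. Define

$$G_\pm(h)=P(\pm Z>0,\ U<h),\qquad\text{so that}\qquad e=G_+(0)+G_-(0).$$

*Step 1: there is $K$ with $1\le K\le C\kappa$ and $G_\pm(K)\ge2e$.*

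We have $EY^2\le4\kappa^2$ and $EZ^2\ge1/4$. By Chebyshev's inequality and (F2), there is $K_0$ with $1\le K_0\le C\kappa$ and $P(|U|\ge K_0)\le1/8$. Reversing the signs of both $\alpha$ and $\theta$ if necessary, assume $P(Z<0)\ge1/2$. Then

$$P(Z<0,\ 0<U<K_0)\ge\tfrac12-\tfrac18-e\ge\tfrac14 .$$

This handles the larger class. To reach the smaller class without a loss depending on $p$, apply Lemma 2 to the pair $(Y,\ Y-2K_0Z)$. Its measure $\nu$ satisfies

$$\begin{aligned}
\nu((-1,0))&=P(K_0Z<Y<0)\ge\tfrac14,\\
\nu((0,1))&=P(Z<0<Y)\le e,\\
\nu((1,2))&=P(Z>0,\ U>4K_0).
\end{aligned}$$

The middle interval is the average of the other two. By (4.1), its measure is at least the smaller of their measures. Since $e<1/4$, this forces $\nu((1,2))\le e$. With $K=4K_0$ we obtain

$$G_+(K)\ge p-e\ge2e,\qquad G_-(K)\ge\tfrac14\ge2e .$$

*Step 2: wedges next to the decision surface have enough mass.*

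Choose a sign $j$ for which $G=G_j$ has $G(0)\ge e/2$. Then $G(K)\ge2G(0)$. For $0<h\le K$, apply Lemma 2 to $(jY,jZ)$ and the intervals $(-\infty,0)$ and $(-\infty,K)$. It gives

$$\frac1{G(h)}\le\frac{1-h/K}{G(0)}+\frac{h/K}{2G(0)},\qquad\text{hence}\qquad G(h)\ge G(0)\Big(1+\frac h{2K}\Big).$$

The convex wedge $W_h=\{jZ>0,\ 0<U<h\}$ has probability $G(h)-G(0)$. For every $h>0$ this is at least $e\min(h,K)/(4K)$. Therefore

$$\Big(1+\frac1h\Big)P(W_h)\ge\frac e{4K}\qquad\text{for all }h>0. \tag{4.7}$$

*Step 3: one wedge matches the norm $s$.*

Let

$$r(h)=\left(\frac{E[s(\varphi)^2\mid W_h]}{E[Z^2\mid W_h]}\right)^{1/2}.$$

The conditional law on $W_h$ is log-concave. Apply (F2) and Chebyshev's inequality to $s(\varphi)$ and to $|Z|$. They yield an absolute constant $C_1\ge1$ such that

$$r(h)/C_1\le s(\varphi)/|Z|\le C_1r(h)$$

with conditional probability at least $1/2$.

The function $r$ is continuous, by dominated convergence. It is bounded away from zero because $s$ is a norm, and it has a finite limit as $h\to\infty$. Hence some $h>0$ satisfies $r(h)=100C_1h$. On at least half the mass of this wedge,

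$$|Y|<h|Z|\le\frac{s(\varphi)}{100}\qquad\text{and}\qquad\frac{|Z|}{s(\varphi)}\ge\frac1{100C_1^2h}.$$

By (4.7),

$$A(\alpha,s)\ge\frac{(1+1/h)P(W_h)}{200C_1^2}\ge\frac{e}{800C_1^2K}.\qquad∎$$

### Proof of part (b)

The quantities $e$, $A$ and $M$ depend only on the direction of $\varphi$, and they are linear in its distribution. We may therefore compute them from the mixture in (A3), with each component rescaled as in Lemma 3.

If $e(\alpha)\le p/4$, the error under $P_j$ is at most $p/(4q_j)$. This is at most a quarter of the smaller class probability under $P_j$. Summing Lemma 3 over the components gives

$$\|\alpha\|\le2,\quad e(\alpha)\le p/4\quad\Longrightarrow\quad e(\alpha)\le C\kappa A(\alpha,s). \tag{4.8}$$

For any $L>0$, (F2) and Markov's inequality give

$$M(t)\le P(|\theta^T\varphi|<tL)+P(\|\varphi\|>L)\le CtL+\kappa\sqrt n/L .$$

Optimizing over $L$ yields

$$M(t)\le C(\kappa\sqrt n\,t)^{1/2}. \tag{4.9}$$

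Next we compare $A(\alpha(i),s_i)$ with $D(i)$. They differ only through patterns which satisfy the first condition in (3.3) and fail the second. Since relative entropy is nonnegative, (4.2) implies

$$E_Q\,g\le H(i)+\log E_{\pi_i}e^g$$

for any bounded $g$. Take $g=\pm w^T\varphi/(2d_i(\varphi))$ and use (4.3). The result is

$$|\theta^T\varphi-m_i(\varphi)|\le(2H(i)+11)\,d_i(\varphi).$$

Thus the first condition in (3.3) implies $|\theta^T\varphi|\le(2H(i)+12)s_i(\varphi)$. If the second condition fails, then $s_i(\varphi)<\tau(i)\|\varphi\|$. Consequently,

$$A(\alpha(i),s_i)\le D(i)+(2H(i)+13)\,M\big((2H(i)+12)\tau(i)\big). \tag{4.10}$$

Now assume (3.9). It implies $\kappa n\le N$ and $n\log N\le N$. For either schedule, $B\le Cn\log N$. Here and below, $C$ does not depend on $C_*$.

Write $\hat\alpha(N)=\alpha(I)$, where $I$ is uniform on $\{1,\dots,N\}$ and independent of the recursion. By Lemma 1 and Markov's inequality, each of the following fails with probability at most $1/50$:

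$$I\ge\frac N{50},\qquad H(I)\le CN,\qquad D(I)\le\frac{Cn\log N}{\beta^2N},\qquad R(I)\le\frac{Cn\log N}{\beta N\rho(N)} .$$

Suppose all four hold. Then $\tau(I)\le\gamma(I)\le CN^{-6}$, and (4.9) gives $M(t)\le C(Nt)^{1/2}$. So the last terms of both (4.6) and (4.10) are at most $C/N$.

Under schedule (3.7), $R(I)\le C\beta^{-1}\sqrt{n\log N/N}$. Under schedule (3.6) there is a further factor $\sqrt{\log N}$, which the stronger hypothesis absorbs. In either case,

$$e(\alpha(I))\le\frac{C}{\sqrt{C_*}}\max(p,\epsilon),\qquad A(\alpha(I),s_I)\le\frac{C\epsilon}{C_*\kappa}.$$

For $C_*$ large enough, the first bound is at most $\max(p,\epsilon)/4$. If $p\le\epsilon$, we are done. Otherwise $e(\alpha(I))\le p/4$, and $\|\alpha(I)\|\le2$ by (3.2). Then (4.8) and the second bound give $e(\alpha(I))\le\epsilon$, again for $C_*$ large enough. The total probability of failure is at most $4/50$. ∎

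### Proof of the Corollary

We use the familiar device of trying several noise levels and selecting by fewest disagreements; compare [21].

Let $\rho$ be the gain in (3.7). The hypothesis gives $\rho\le\hat\eta$. On each of $k$ disjoint blocks of $N$ samples, run one copy of the algorithm for each $\beta\in\{\rho,2\rho,\dots\}\cap(0,1]$. This produces at most $k\sqrt N$ candidates.

The largest of these values not exceeding $\hat\eta$ satisfies (A2) and is at least $\hat\eta/2$. By part (b), some candidate has error $e_0\le\epsilon$, except with probability $10^{-k}$.

Return the candidate which disagrees least often with $z$ on $kN$ new samples. Consider a candidate with error $e_1>3\epsilon$. On one sample, let $T$ be its disagreement indicator minus that of the good candidate. Then

$$|T|\le1,\qquad ET=\hat\eta(e_1-e_0)\ge\tfrac23\hat\eta e_1,\qquad ET^2\le e_1+e_0\le\tfrac43e_1 .$$

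Using $\exp(-t)\le1-t+t^2$ for $|t|\le1$, we get

$$E\exp(-\hat\eta T/4)\le\exp(-\hat\eta^2e_1/12)\le\exp(-\hat\eta^2\epsilon/4).$$

The probability that any such candidate is selected is therefore at most

$$k\sqrt N\exp(-kN\hat\eta^2\epsilon/4)\le kN^{1/2-16k}\le10^{-k}.\qquad∎$$

## V. Discussion

**Computation.** Only (3.2) needs comment. The logarithm of the density (3.1) is concave and $(N/\tau(N))$-Lipschitz on the unit ball. It can be evaluated, up to a constant, in $O(n(1+|\Psi|))$ operations. For either schedule, the sampler of Lovász and Vempala [22] therefore gives an empirical mean and a rescaled empirical covariance satisfying (3.2), except with probability $\delta'$. The number of evaluations is polynomial in $n$, $\log N$ and $\log(1/\delta')$.

Take $\delta'=\delta/(2i^2)$ at step $i$. Except with probability $\delta$, the whole run then coincides with one in which (3.2) always holds. By part (a), the expected total work is $N$ times a polynomial in $n$, $\log N$ and $\log(1/\delta)$.

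**Sharpness.** For bounded $\kappa$, the first term of (3.9) is necessary up to the logarithm, even for Gaussian patterns and unlimited computation; see [10]. The second term is not statistically necessary. However, [10] shows that efficient statistical query algorithms need about $\sqrt n/p^2$ samples when $\epsilon$ is of order $p$. That result is for Gaussian patterns, a fixed noise level, and $p$ not too small in terms of $n$. We do not claim that the factor $n$ in our second term is optimal.

**Other distributions.** Assumption (A3) enters only through (4.8) and (4.9). Suppose the law of the direction of $\varphi$ lies between $1/\omega$ and $\omega$ times a law satisfying (A3). Then both inequalities hold with $\kappa\omega^2$ in place of $\kappa$ and $p/\omega$ in place of $p$. So does part (b).

**Limitations.** Unlike the recursion of [1], ours reports a randomly chosen iterate and needs more than $O(n)$ operations per step. Its constants have not been optimized. The logarithmic storage bound requires (A2), and it is not claimed for the procedure of the Corollary. For a mixture, $p$ is small if any one component lies almost wholly in one class. When $p\le\epsilon$, the bound (3.9) is quadratic in $1/\epsilon$.

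## REFERENCES

1. R. L. Kashyap, "Recursive Algorithms for Pattern Classification Using Misclassified Samples," Purdue University, TR-EE 68-14, 1968.
2. T. Bylander, "Learning Linear Threshold Functions in the Presence of Classification Noise," COLT, 1994.
3. A. Blum, A. Frieze, R. Kannan and S. Vempala, "A Polynomial-Time Algorithm for Learning Noisy Linear Threshold Functions," Algorithmica, Vol. 22, 1998.
4. I. Diakonikolas, D. M. Kane and C. Tzamos, "Forster Decomposition and Learning Halfspaces with Noise," arXiv:2107.05582.
5. I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang and N. Zarifis, "Information-Computation Tradeoffs for Learning Margin Halfspaces with Random Classification Noise," arXiv:2306.16352.
6. G. Chandrasekaran, V. Kontonis, K. Stavropoulos and K. Tian, "Learning Noisy Halfspaces with a Margin: Massart is No Harder than Random," arXiv:2501.09851.
7. I. Diakonikolas and N. Zarifis, "A Near-optimal Algorithm for Learning Margin Halfspaces with Massart Noise," arXiv:2501.09691.
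8. C. Zhang, J. Shen and P. Awasthi, "Efficient Active Learning of Sparse Halfspaces with Arbitrary Bounded Noise," arXiv:2002.04840.
9. C. Zhang and Y. Li, "Improved Algorithms for Efficient Active Learning Halfspaces with Massart and Tsybakov Noise," arXiv:2102.05312. Their average of $|\theta^Tx|$ over a band is a forerunner of our $A(\alpha,s)$.
10. I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang and N. Zarifis, "Near-Optimal Bounds for Learning Gaussian Halfspaces with Random Classification Noise," arXiv:2307.08438.
11. A. Mazumdar, P. Mukherjee and H. Vardhan, "Rare-Tail Statistics for Learning Biased Gaussian Halfspaces with Label Noise," arXiv:2611.24181.
12. Z. Zheng, "Proper Agnostic Learning of Affine Halfspaces under Log-Concave Marginals," arXiv:2611.04344.
13. Y. Freund, H. S. Seung, E. Shamir and N. Tishby, "Selective Sampling Using the Query by Committee Algorithm," Machine Learning, Vol. 28, 1997.
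14. R. Paes Leme, C. Podimata and J. Schneider, "Corruption-Robust Contextual Search through Density Updates," COLT, 2022.
15. I. Diakonikolas, T. Gouleakis and C. Tzamos, "Distribution-Independent PAC Learning of Halfspaces with Massart Noise," arXiv:1906.10075.
16. R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann, "Quantitative Estimates of the Convergence of the Empirical Covariance Matrix in Log-Concave Ensembles," J. Amer. Math. Soc., Vol. 23, 2010.
17. L. Lovász and S. Vempala, "The Geometry of Logconcave Functions and Sampling Algorithms," Random Structures and Algorithms, Vol. 30, 2007.
18. A. Carbery and J. Wright, "Distributional and $L^q$ Norm Inequalities for Polynomials over Convex Bodies in $\mathbb R^n$," Math. Res. Lett., Vol. 8, 2001.
19. C. Borell, "Convex Set Functions in $d$-Space," Period. Math. Hungar., Vol. 6, 1975.
20. K. Ball, "Logarithmically Concave Functions and Sections of Convex Sets in $\mathbb R^n$," Studia Math., Vol. 88, 1988.
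21. D. Angluin and P. Laird, "Learning from Noisy Examples," Machine Learning, Vol. 2, 1988.
22. L. Lovász and S. Vempala, "Fast Algorithms for Logconcave Functions: Sampling, Rounding, Integration and Optimization," FOCS, 2006.
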